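# Constant Momentum Cannot Accelerate Faster Alternating Least-Squares for CCA in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The faster alternating least-squares method (FALS) of Xu and Li computes top-$k$ canonical subspaces by adding momentum to two coupled regressions. Its known guarantee, for starts within angle $\pi/4$, scales as $1/\gamma$ in the relative gap $\gamma$. We show that this dependence cannot be improved. On every instance with a small gap, and for every constant momentum in $[0,\sigma_k)$, the worst case over these starts needs $\Omega(1/\gamma)$ sweeps per digit, even with exact solves. On suitable instances with $k\ge2$, the bound survives any fixed number of momentum-free warm-up sweeps. We then show that the obstruction disappears if the momentum is raised gradually towards $\sigma_k/3$. With an explicit schedule and sufficiently accurate inexact solves, FALS reaches error $\epsilon$ from the same starts in $O(\gamma^{-1/2}(k^2+\log\frac1{\gamma\epsilon}))$ sweeps.

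## 1 Introduction

Canonical correlation analysis (CCA) seeks maximally correlated subspaces of two data views $X$ and $Y$, of dimensions $d_x$ and $d_y$. Given covariances $C_{xx},C_{yy}\succ0$ and $C_{xy}$, the top-$k$ canonical subspaces correspond to the leading singular subspaces of $C=C_{xx}^{-1/2}C_{xy}C_{yy}^{-1/2}$. Let $1\ge\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $C$, and assume $\gamma=1-\sigma_{k+1}/\sigma_k>0$.

Xu and Li [1] proposed FALS, called FastTALS-CCA in their supplement. Its sweep $t$ is

$$
\begin{aligned}
\tilde\Phi_{t+1}&\approx C_{xx}^{-1}C_{xy}\Psi_t-\beta\Phi_{t-1},&\Phi_{t+1}&=\tilde\Phi_{t+1}(\tilde\Phi_{t+1}^\top C_{xx}\tilde\Phi_{t+1})^{-1/2},\\
\tilde\Psi_{t+1}&\approx C_{yy}^{-1}C_{xy}^\top\Phi_{t+1}-\beta\Psi_t,&\Psi_{t+1}&=\tilde\Psi_{t+1}(\tilde\Psi_{t+1}^\top C_{yy}\tilde\Psi_{t+1})^{-1/2},
\end{aligned}\tag{1}
$$

where we take $\Phi_{-1}=0$. Let $\theta_t$ be the largest principal angle between the current subspaces and their targets. For $\theta_0\le\pi/4$ and $\beta$ small relative to the gap, Theorem 2 of [1] gives a bound of order $\gamma^{-1}\log(1/\epsilon)$, the same as without momentum. Experiments suggest better performance. A follow-up [2] notes the difficulty of proving an accelerated rate for (1), and analyzes a modified iteration instead.

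We determine how far the guarantee for (1) itself can be improved.

- For constant $\beta\in[0,\sigma_k)$ and $\sqrt\gamma\ll\theta\le\pi/4$, the worst case over $\theta_0\le\theta$ costs $\Omega(\theta/\gamma)$ sweeps per digit (Theorem 1). This is tight for $\theta=\pi/4$, and for all such $\theta$ when $k=1$.
- For $k\ge2$, a fixed warm-up does not help on certain spectra (Theorem 2).
- Momentum in $[0,q\sigma_k]$ with $q<1/3$, even if adaptive, gains at most a factor $1/(1-3q)$ in the worst case as $\gamma\to0$ (Theorem 3).
- An explicit schedule accelerates FALS from every start with $\theta_0\le\pi/4$ (Theorem 4).

The proofs rest on a mechanical picture. Near $\beta=\sigma_k/3$, the slowest direction moves like a pendulum with gravity $\gamma$ and friction $1-3\beta/\sigma_k$. Acceleration requires low friction. At low friction, a small initial push carries the pendulum over the top, where the $(k+1)$-th canonical pair lies.

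Section 2 reviews earlier work and Section 3 fixes notation. Sections 4 and 5 prove the theorems, using lemmas collected in Section 6.

## 2 Related Work

Inexact alternating least-squares with warm starts was analyzed in [3, 4]. Square-root dependence on the gap is known for shift-and-invert [4, 5], for the variant [2], and for the power method with momentum [6, 7, 8]. Aguié et al. [8] also prove a matching square-root lower bound for the last method, and Austin et al. [9] choose its momentum dynamically. That method rescales consecutive iterates by a common factor, so it is a linear recursion. FALS normalizes each iterate separately and is nonlinear. Our lower bound exceeds the square-root bound because of this nonlinearity.

Among nonlinear methods, the closest result we know is the Grassmannian Nesterov method of Alimisis et al. [10]. It accelerates from a start within $O(\mathrm{gap}^{3/4})$ and requires nearly exact knowledge of the gap. Theorem 4 allows a constant angle, and its schedule does not use the gap. Goujaud et al. [11] disprove acceleration of the heavy-ball method on strongly convex functions by constructing cycles. Our obstruction is overshooting, and it occurs on every instance with a small gap.

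We borrow the matrix of tangents from [1, 3, 8], and friction proportional to $1/t$ from the interpretation of Nesterov's method in [12]. Lemma 2 is the standard Lyapunov–Perron argument.

## 3 Notations

Implicit constants, and the small constant $c>0$, are absolute unless stated otherwise. In the proofs we whiten both views, pass to singular bases, and pad the smaller view with zeros. We also divide $C$, the momentum and the solver errors by $\sigma_k$. Then $\sigma_k=1$ and $C=\mathrm{diag}(\Sigma,D)$, where $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_k)$. The iterates have orthonormal columns.

Put $Z_{2t}=\Phi_t$ and $Z_{2t+1}=\Psi_t$. Let $n^-=n-4$ for even $n$ and $n^-=n-2$ for odd $n$. With solver errors $\xi_n$ and $\beta_2=0$, iteration (1) becomes

$$Z_nA_n=CZ_{n-1}-\beta_nZ_{n^-}+\xi_n,\qquad A_n=A_n^\top\succ0.\tag{2}$$

Write $Z=\binom IF P$ with $P$ of size $k\times k$. Then $\|F\|_2$ is the tangent of the largest angle of $Z$, and $PP^\top=(I+F^\top F)^{-1}$. Multiplying (2) by $[-F_n,I]$ gives

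$$F_n\Sigma-DF_{n-1}=(F_n-F_{n^-})M_n+[-F_n,I]\,\xi_nP_{n-1}^{-1},\qquad M_n=\beta_nP_{n^-}P_{n-1}^{-1}.\tag{3}$$

Fix an entry $(i,j)$ with $i>k\ge j$, and denote it by $f_t$ in $F_{2t}$ and by $g_t$ in $F_{2t+1}$. If $M_n=\beta I$ and $\xi_n=0$, then

$$f_{t+1}-\mu g_t=q(f_{t+1}-f_{t-1}),\qquad g_{t+1}-\mu f_{t+1}=q(g_{t+1}-g_t),\tag{4}$$

with $\mu=\sigma_i/\sigma_j$ and $q=\beta/\sigma_j$. Put $\Delta=1-\mu$ and $a=1-q$. The transition matrix $\Lambda$ of (4), acting on $x_t=(f_{t-1},f_t,g_t)$, has characteristic polynomial proportional to

$$\chi(\lambda)=(a\lambda^2+q)(a\lambda+q)-\mu^2\lambda^2=(\lambda-1)(a^2\lambda^2-q\lambda-q^2)+(1-\mu^2)\lambda^2.\tag{5}$$

Let $v_t=(g_t-f_t,\ g_t-f_{t-1})$ and $p_t=2g_t-f_t-f_{t-1}$. Adding the equations (4) gives

$$q(p_{t+1}-p_t)+(1-3q)(g_{t+1}-g_t)+\Delta(g_t+f_{t+1})=0.\tag{6}$$

Finally, $\omega(Z,Z')=\|Z^\top Z'-I\|_F$ measures misalignment of two bases. Direct expansion shows that

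$$
\begin{gathered}
\|(I-ZZ^\top)Z'\|_F\le\|F-F'\|_F,\qquad \|Z-Z'\|_F\le\omega(Z,Z')+\|F-F'\|_F,\\
\omega(Z,Z'')\le\omega(Z,Z')+\omega(Z',Z'')+\|Z-Z'\|_F\|Z'-Z''\|_F.
\end{gathered}\tag{7}
$$

## 4 Lower Bounds

All solves in this section are exact. For a set of starts, let $\epsilon_t$ be the supremum of $\tan\theta_t$, taken to be infinite if an iterate is undefined. The *worst-case rate* is $\rho=\limsup_t\epsilon_t^{1/t}$. A guarantee of error $\epsilon$ for all $T\ge A+B\log(1/\epsilon)$ implies $\rho\le e^{-1/B}$. Hence $\rho\ge1-O(\gamma)$ forces $B=\Omega(1/\gamma)$, whatever $A$ is. We consider $\beta<\sigma_k$, since otherwise the solution is not a fixed point of (1). Put $b=1-3\beta/\sigma_k$.

We use two invariant subsystems. In the *planar system*, the first $k-1$ columns of every iterate are $e_1,\dots,e_{k-1}$, and the last lies in $\mathrm{span}(e_k,e_{k+1})$. It exists in every instance. The *model system* is

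$$k=2,\qquad C=\mathrm{diag}(S,\,1,\,1-\gamma,\,\tfrac12),\qquad S>1.$$

It contains a copy of the planar system.

In the model system, a basis near $(e_1,e_2)$ has coordinates $(F,\tau)$, where $P$ is $(I+F^\top F)^{-1/2}$ times the rotation by $\tau$. Consider states $(\Phi_{t-1},\Phi_t,\Psi_t)$ whose three bases are near $(e_1,\ e_2\cos\alpha+e_3\sin\alpha)$, up to a common right rotation. Define $\alpha$ and that rotation by requiring that, after both are undone, $\Psi_t$ has $F_{32}=\tau=0$. We lift $\alpha$ to $\mathbb R$, and discard the right rotation because (1) commutes with it.

Of the remaining thirteen coordinates, one is the velocity $w=\frac35p_t$, computed from the entries $F_{32}$. The other twelve form a vector $u$ specified in Lemma 3. An orbit *escapes* if it reaches $|\alpha|>\pi$ within this chart. Lemma 3 shows that, for small $|b|$ and $\gamma$, an orbit escapes unless

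$$|w_t|\le K_0\big(|u_t|^2+|b|+\sqrt\gamma\big)\quad\text{for all }t.\tag{8}$$

It also shows that a path of starts from the solution to an escaping orbit prevents uniform convergence.

**Theorem 1** *There are absolute constants $c,K>0$ with the following property. Let $0<\theta\le\pi/4$, and take any CCA instance with $0<\gamma\le c\theta^2$. For every constant $\beta\in[0,\sigma_k)$, the worst-case rate of FALS over starts with $\theta_0\le\theta$ satisfies*

$$\rho\ge1-K\gamma/\theta.$$

**Proof** For $\beta=0$, (3) gives $\rho=(1-\gamma)^2$. Let $\beta>0$. Take planar starts in which $\Psi_0$ is the exact solution and $\Phi_0$ has tangent $\eta\in[0,c_1\theta]$. Then $\Phi_1=\Psi_1=\Psi_0$, so $x_1=(\eta,0,0)$. Viewed in the model system with $S=2$, this state has $\alpha=0$, $w=-3\eta/5$ and $|u|=O(\eta)$.

Choose $c_1$ small, and then $c_2$ and $c$ small. If $|b|\le c_2\theta$, then (8) fails at $\eta=c_1\theta$. By Lemma 3, that orbit escapes and $\epsilon_t\not\to0$. Thus $\rho\ge1$.

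If $|b|>c_2\theta$, Lemma 1 gives a real root $\lambda=1+O(\gamma/\theta)$ of $\chi$. The functional of Lemma 2 satisfies $\ell(1,0,0)=-\beta/\lambda\ne0$. Hence $\rho\ge\min\{\lambda,1\}$. ∎

**Remark** This proof exploits a mismatch between $\Phi_0$ and $\Psi_0$, which a few plain sweeps would remove. The next result shows that for $k\ge2$ the normalization creates a push by itself.

**Theorem 2** *There is an absolute constant $S$ such that, for every $m\ge1$ and $0<\theta\le\pi/4$, the following holds with $c,K>0$ depending only on $m$ and $\theta$. Let $k\ge2$, $\sigma_{k-1}=S\sigma_k$, $\sigma_{k+2}=\sigma_k/2$ and $0<\gamma\le c$. Run $m$ sweeps without momentum, and then FALS with any constant $\beta\in[0,\sigma_k)$. Then $\rho\ge1-K\gamma$ over starts with $\theta_0\le\theta$. This holds even if $\Psi_0$ is required to be the normalized least-squares response to $\Phi_0$.*

**Proof** Fixing the first $k-2$ columns reduces the problem to the model system. The last four warm-up iterates are successive exact responses. Renumber them $Z_0,\dots,Z_3$, so that momentum starts at $n=4$.

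First take $\gamma=0$ and $\beta=1/3$. The warm-up multiplies each entry of $F$ by a nonzero constant. We can therefore choose a smooth curve of starts, passing through the solution at $\eta=0$, such that

$$F_0=\eta\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad P_0=(I+F_0^\top F_0)^{-1/2}.$$

The rows of $F$ are numbered 3 and 4. We claim that orbits escape for arbitrarily small $\eta>0$.

Suppose not. By (8), $|w_t|\le K_0|u_t|^2$. The normal form (15) then shows that $|w_t|+|u_t|=O(\eta\vartheta_1^t)$ for some $\vartheta_1<1$. Here constants may depend on $S$. Hence $F_n=O(\eta)$, and the increments of $Z_n$ and $F_n$ are $O(\eta\vartheta_1^{n/2})$.

Lemma 4 gives misalignment $O(\eta^2)$ at the end of the warm-up. Summing (17) with $\delta=0$ preserves this bound for all later times. The top block of

$$Z_n-Z_{n-1}=Z_{n-1}(Z_{n-1}^\top Z_n-I)+(I-Z_{n-1}Z_{n-1}^\top)Z_n$$

then gives $P_n-P_{n-1}=O(\eta^2)$, uniformly in $n$.

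Sum the $(3,2)$ entry of (3) over $n\ge4$. This entry of $F_n$ vanishes for $n\le3$ and has a limit $f_\infty$. The left side sums to $f_\infty$, and so does $\beta(F_n-F_{n^-})_{32}$. Therefore

$$\sum_{n\ge4}\big[(F_n-F_{n^-})(P_{n^-}P_{n-1}^{-1}-I)\big]_{32}=0,\tag{9}$$

and the $n$-th term is $O(\eta^3\vartheta_1^{n/2})$.

For fixed $n$, expand $F_n=\eta\hat F_n+O(\eta^2)$. Since $P_n$ is even in $\eta$, we also have $P_n=I+\eta^2\hat P_n+O(\eta^3)$. The entries of $\hat F_n$ obey the linear recursion, and $(\hat F_n)_{32}=0$. Put

$$z_n=(\hat F_n)_{31},\qquad h_n=(\hat F_n)_{41}(\hat F_n)_{42},\qquad \hat p_n=(\hat P_n)_{12}.$$

Dividing (9) by $\eta^3$ and using dominated convergence, we get

$$\sum_{n\ge4}(z_n-z_{n^-})(\hat p_{n^-}-\hat p_{n-1})=0.\tag{10}$$

We evaluate this sum for large $S$, now with absolute constants. The identity $PP^\top=(I+F^\top F)^{-1}$ gives $(\hat P_n)_{21}=-h_n-\hat p_n$. At order $\eta^2$, symmetry of $A_n=P_n^{-1}(\Sigma P_{n-1}-\beta_nP_{n^-})$ gives, for $n\ge1$,

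$$(S+1)(\hat p_n-\hat p_{n-1})=2\beta_n(\hat p_n-\hat p_{n^-})+h_{n-1}-Sh_n+\beta_n(h_n-h_{n^-}).\tag{11}$$

Since $z_0=1$ and $(S-\beta_n)z_n=z_{n-1}-\beta_nz_{n^-}$, we have $\sum_{n\ge1}|z_n|=O(1/S)$. The same bound holds for $(\hat F_n)_{41}$. By Lemma 1, $(\hat F_n)_{42}$ is bounded independently of $S$. Thus $\sum_{n\ge1}|h_n|=O(1/S)$, and (11) yields $\sum_{n\ge1}|\hat p_n-\hat p_{n-1}|=O(1/S)$.

The terms of (10) with $n\ge5$ do not involve $z_0$, so they total $O(S^{-2})$. For $n\le3$ we have $h_n=(4S)^{-n}$, and (11) gives $\hat p_3-\hat p_0=\frac3{4S}+O(S^{-2})$. The sum (10) therefore equals $\frac3{4S}+O(S^{-2})$. This is nonzero for a large absolute constant $S$, which proves the claim.

Fix a small $\eta$ whose orbit escapes. Escape takes finite time, so it persists whenever $|b|,\gamma\le c_2$, for some $c_2=c_2(m,\theta)>0$. In this range Lemma 3 gives $\rho\ge1$.

If $|b|>c_2$, use planar starts. After the warm-up their states are multiples of $(1,\mu^2,\mu^3)$, where $\mu=1-\gamma$. For small $\gamma$ we have $\ell(1,\mu^2,\mu^3)=b+O(\gamma/|b|)\ne0$. Lemmas 1 and 2 give $\rho\ge1-K\gamma$. ∎

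**Theorem 3** *Let $0\le q<1/3$, and take any instance with $\gamma\le c(1-3q)^2$. For every $\theta_0\in(0,\pi/2)$ there is a start with this angle such that every sequence $\beta_n\in[0,q\sigma_k]$, adaptive or not, gives*

$$\tan\theta_t\ge\lambda^t\tan\theta_0,\qquad\lambda=1-\frac{2\gamma}{1-3q}+O\Big(\frac{\gamma^2}{(1-3q)^3}\Big).$$

**Proof** Take a planar start with $\Phi_0=\Psi_0$, and let $z_n$ be the tangent of $Z_n$, with $z_0>0$. Let $\lambda\in(0,1)$ be the root in Lemma 1 for $\mu=1-\gamma$ and this $q$. Then

$$\bar z_{2t+1}=\lambda^t,\qquad \bar z_{2t+2}=\frac{\mu\lambda^{t+2}}{a\lambda^2+q}$$

is a positive solution of (4), and its successive ratios are at most $\mu$.

We show that $\bar z_n/\bar z_{n-1}\le z_n/z_{n-1}\le1$. This holds for $n=1,2$. If it holds before $n$, the cosines are positive and nondecreasing, so $0\le M_n\le q$. By (3),

$$\frac{z_n}{z_{n-1}}=\frac{\mu-M_ny}{1-M_n},\qquad\text{where}\quad 1\le y=\frac{z_{n^-}}{z_{n-1}}\le\frac{\bar z_{n^-}}{\bar z_{n-1}}.$$

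This ratio is at most $\mu$, and it is nonincreasing in both $M_n$ and $y$. At their upper bounds it equals $\bar z_n/\bar z_{n-1}$. This completes the induction, and multiplying the ratios proves the theorem. ∎

**Remark** The value $\sigma_{k+1}^2/4$ suggested by the accelerated power method [6] is at most $\sigma_k/4$. As $\gamma\to0$, any rule that stays in this range is at most four times faster in the worst case than using no momentum.

## 5 Acceleration by a Momentum Schedule

**Theorem 4** *There are absolute constants $K_1,K_2,\delta_0>0$ with the following property. Given $T$ and $\epsilon\in(0,1)$, put $R=K_1(k^2+\log(T/\epsilon))$. In sweep $t$ of FALS, use $\beta=0$ if $t<R/\delta_0$, and otherwise*

$$\beta=\frac{t}{3t+R}\,\sigma_{\min}(\Phi_t^\top C_{xy}\Psi_t).$$

*Suppose that the whitened solver errors satisfy $\|\xi_n\|_F\le\sigma_kT^{-4}\sin\bar\theta_n$, where $\bar\theta_n$ is the larger angle of $Z_{n-1}$ and $Z_{n-2}$. If $\theta_0\le\pi/4$ and $T\ge K_2R/\sqrt\gamma$, then $\tan\theta_T\le\epsilon$. Thus*

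$$T=O\Big(\frac1{\sqrt\gamma}\Big(k^2+\log\frac1{\gamma\epsilon}\Big)\Big)$$

*sweeps suffice. With Nesterov's method as the solver and $\kappa=\max\{\kappa(C_{xx}),\kappa(C_{yy})\}$, a sweep takes time*

$$O\Big(k\,\mathrm{nnz}(X,Y)\sqrt\kappa\,\log\frac{T\sigma_1}{\sigma_k}+k^2\max\{d_x,d_y\}\Big).$$

**Proof** Put $\delta_t=R/t$ and $t_0=\lceil R/\delta_0\rceil$. For $t\ge t_0$ we compare entry $(i,j)$ with recursion (4) at $q=1/((3+\delta_t)\sigma_j)$. Note that $1-3q\ge\delta_t/4$. Let $E$ be its energy from Lemma 5, and let $\Omega_t$ be the misalignment of Lemma 4 with $\delta=\delta_t$. With sums over all entries, define

$$
\begin{gathered}
G_t^2=\sum g_t^2,\qquad U_t=\sum\Delta g_t^2,\qquad V_t^2=\sum(|v_t|^2+\Delta^2g_t^2)+\Omega_t^2,\\
N_t^2=\sum E(x_t)+\Omega_t^2,\qquad W_t=\sum\Big(\frac{g_tp_t}{\sigma_j}+\frac32\Big(1-\frac1{\sigma_j}\Big)g_t^2\Big).
\end{gathered}
$$

Then $N_t^2\asymp V_t^2+U_t$. Since $1-1/\sigma_j\le\Delta$, we also have $|W_t|\lesssim G_tV_t+U_t$. We prove by induction that

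$$G_t\le L\sqrt k,\qquad N_t\le L\delta_t\sqrt{k/R}\qquad(t_0\le t\le T).\tag{12}$$

Here $L$ is a large absolute constant, and $K_1$ is chosen large after $L$. No implicit constant depends on $L$.

*Warm-up.* Without momentum, (3) reads $F_n=DF_{n-1}\Sigma^{-1}+O(T^{-4})$. We have $\|F_1\|_F^2\le k$ and $\Delta(1-\Delta)^{t_0}\le1/t_0$. Hence $G_{t_0}\lesssim\sqrt k$ and $\sum E(x_{t_0})\lesssim k/R$. Lemma 4 with $\beta=0$, together with (7), gives $\Omega_{t_0}\lesssim k/R$. So (12) holds at $t_0$.

*One sweep.* Assume (12) at time $t$. Then $\varrho=2L\sqrt k$ bounds $\|P_{2t+1}^{-1}\|_2$, and $\varrho N_t/\delta_t\le2L^2/\sqrt{K_1}$ is as small as we wish. Put

$$\nu_t=\varrho^2(\|\xi_{2t+2}\|_F+\|\xi_{2t+3}\|_F)\le T^{-3}.$$

We first bound $\hat\sigma=\sigma_{\min}(\Phi_t^\top C\Psi_t)$. By interlacing, $\hat\sigma\le1$. Write $(F,P)$ and $(F',P')$ for the coordinates of $\Phi_t$ and $\Psi_t$. For a unit vector $y$, put $z=P'y$. Then $|z|^2+|F'z|^2=1$ and

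$$(P^{-1}z)^\top\Phi_t^\top C\Psi_ty=z^\top(\Sigma+F^\top DF')z\ge1-\|DF-F'\|_2\ge1-O(V_t).$$

Also $|P^{-1}z|\le1+O(\varrho V_t)$. Hence $\hat\sigma\ge1-O(\varrho V_t)$.

Lemma 4 applies with $\bar v\lesssim V_t+\nu_t$. By (3), the entries obey (4) up to inputs of total Frobenius norm $J_t\lesssim\varrho V_t^2+\nu_t$. These inputs change the energy by $O(N_tJ_t+J_t^2)$. The change in $q$ multiplies it by at most $1+O(1/t)$. We now apply Lemma 5 and (17), and absorb the terms $O(\varrho N_tV_t^2)$ into the dissipation. This gives

$$N_{t+1}^2\le N_t^2-c\delta_tV_t^2+O(N_t^2/t+T\nu_t^2).\tag{13}$$

Next multiply (6), with its inputs, by $(3+\delta_t)g_t$ and sum over the entries. This gives

$$\frac{\delta_t}2(G_{t+1}^2-G_t^2)+W_{t+1}-W_t\le-6U_t+O(V_t^2+J_t^2+G_tJ_t).\tag{14}$$

*Induction step.* Suppose (12) holds for $t_0\le t<n$. Over this range put $\mathcal V=\sum V_t^2/\delta_t$ and $\mathcal U=\sum U_t/\delta_t$. Divide (13) by $\delta_{t+1}^2$ and sum. Since $1/t=\delta_t/R$, we obtain

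$$N_n^2/\delta_n^2+\mathcal V\lesssim(k+\mathcal U)/R.$$

Now divide (14) by $\delta_t$ and sum by parts, using $1/\delta_{t+1}-1/\delta_t=1/R$. The initial terms are $O(k)$. The final term satisfies $|W_n|/\delta_{n-1}\le G_n^2/4+O(N_n^2/\delta_n^2)$. As $\sum\delta_t\le R^2$, Cauchy–Schwarz gives

$$\frac1R\sum|W_t|\lesssim L\sqrt{k\mathcal V}+\mathcal U/R.$$

The error terms in (14) total $O(L^2k\mathcal V+1)$. Therefore

$$G_n^2+\mathcal U\lesssim k+L^2k\,(k+\mathcal U)/R.$$

For large $K_1$ this implies $G_n^2+\mathcal U\lesssim k$, and then $N_n^2\lesssim\delta_n^2k/R$. This proves (12) at time $n$.

*Linear convergence.* Choose $K_2$ so that $t\ge T/2$ implies $t\ge t_0$ and $\delta_t^2\le\gamma$. Every entry has $\Delta\ge\gamma$, so $\delta_t^2G_t^2\le U_t$ for these $t$. The error condition now gives $\nu_t\lesssim T^{-2}N_t$, and hence $G_tJ_t\lesssim V_t^2+N_t^2/t$. The first term of (14) is at most $U_t+O(V_t^2+\nu_t^2)$ in absolute value. Thus

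$$W_{t+1}-W_t\le-5U_t+O(V_t^2+N_t^2/t).$$

For a small constant $c'$, the quantity $H_t=N_t^2+c'\delta_tW_t$ is comparable to $N_t^2$. The last inequality and (13) yield $H_{t+1}\le(1-c\delta_t)H_t$. Since $\sum_{T/2\le t<T}\delta_t\ge R/3$, we conclude from (12) that $\tan\theta_T\lesssim N_T/\delta_T\lesssim e^{-cR}$. This is at most $\epsilon$ for large $K_1$.

*Running time.* The warm start of [1, Lemma 2] projects $CZ_{n-1}$ onto the span of $Z_{n-2}$. Splitting $Z_{n-1}$ into its two blocks bounds its error by $2\sqrt k\,\sigma_1\sin\bar\theta_n$. So $O(\sqrt\kappa\log(T\sigma_1/\sigma_k))$ Nesterov steps suffice. The remaining dense operations cost $O(k^2\max\{d_x,d_y\})$. ∎

**Remark** The same inequalities show that Theorem 1 is tight for $k=1$. Use exact solves and constant $\beta=\sigma_1/(3+\delta)$, where $\delta=K\theta$ for a large constant $K$. If $\delta>\delta_0$, use $\beta=0$ instead.

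While $G_t\le1$ and $N_t\le c\delta$, (14) holds, and (13) holds without its last term. For small $c'$, the quantity

$$H_t=N_t^2+c'(\delta W_t+\delta^2G_t^2/2)\asymp N_t^2+\delta^2G_t^2$$

then decreases by at least $c\delta(V_t^2+U_t)\gtrsim(\gamma/\delta)H_t$ per sweep. After two sweeps the three stored iterates have first coordinates of the same sign, so $H_2\lesssim\theta^2$. The two conditions therefore persist, and $\rho\le1-\Omega(\gamma/\theta)$.

## 6 Lemmas

**Lemma 1** *(a) If $0\le q\le1/3$ and $0\le\mu<1$, all roots of $\chi$ lie in the open unit disc.*

*(b) If $\mu=1$ and $0\le q<1/3$, the root $1$ is simple and the other two lie in $(-1,1)$. If $\mu=1$ and $q=1/3$, the roots are $1,1,-\frac14$.*

*(c) If $0\le q<1$, $b=1-3q\ne0$ and $0\le\Delta\le cb^2$, there is a real root $\lambda=1-2\Delta/b+O(\Delta^2/|b|^3)$.*

**Proof** Part (a) holds at $\mu=0$, so by continuity it suffices to exclude roots $e^{iy}$ with $0\le y\le\pi$. Such a root satisfies

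$$\mu^2=e^{iy}(a+qe^{-2iy})(a+qe^{-iy}).$$

For $y=0$ this forces $\mu=1$. The function $\arg(a+qe^{iy})$ is bounded by $\pi/6$ in absolute value. Its derivative is at most $q$, with equality only at isolated points when $q>0$. So for $y>0$ the right side is nonzero and has argument in $(0,2\pi)$, a contradiction.

Part (b) follows from (5). Part (c) follows from $\chi(1+h)=bh+2\Delta+O(h^2+\Delta^2)$ and the intermediate value theorem. ∎

**Lemma 2** *In the planar system with constant momentum $q=\beta$, let $\lambda$ be the root in Lemma 1(c), and put*

$$\ell(x_t)=\frac{a\mu}{a\lambda+q}\,g_t-\frac q{\lambda^2}\,f_t-\frac q\lambda\,f_{t-1}.$$

*Suppose that, at some fixed time, the allowed starts produce the states $\eta x$ near the solution for all small $\eta>0$, where $\ell(x)\ne0$. Then $\rho\ge\min\{\lambda,1\}$.*

**Proof** Constants here may depend on $\beta$, $\gamma$ and the number $r$ below. Substituting (4) and using $\chi(\lambda)=0$ gives $\ell\circ\Lambda=\lambda\ell$. Near the solution, (3) reads $x_{t+1}=\Lambda x_t+y_t$ with $y_t=O(|x_t|^3)$. Reset time so that $x_0=\eta x$.

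Suppose $\rho<r<\min\{\lambda,1\}$, where $r$ is not the modulus of an eigenvalue. Then $B=\sup_tr^{-t}|x_t|$ is finite. By uniform convergence and continuity, $\sup_t|x_t|\to0$ as $\eta\to0$.

Solve the recursion forwards on the spectral subspace inside radius $r$, and backwards from infinity on the one outside. This gives $B\lesssim\eta+B\sup_t|x_t|^2$, so $B=O(\eta)$. Then

$$\eta\,\ell(x)=-\sum_{t\ge0}\lambda^{-t-1}\ell(y_t)=O(\eta^3),$$

which is impossible for small $\eta$. ∎

**Lemma 3** *Fix $S>1$, and let all constants depend on $S$. There are $K_0,\eta_0>0$ such that the following holds in the model system whenever $|b|,\gamma\le\eta_0$. All initial states $(\alpha,w,u)$ are assumed to lie within $\eta_0$ of the origin.*

*(a) An orbit that does not escape remains in the chart and satisfies (8).*

*(b) Suppose $\gamma>0$, and a continuous path of initial states joins the origin to one whose orbit escapes. Then $\theta_t$ does not tend to zero uniformly on the path.*

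**Proof** *Normal form.* Linearize (2) at the solution with $b=\gamma=0$. The four entries of $F$ obey (4). By symmetry of $A_n$, the angle $\tau$ obeys (4) with $\mu=1$ and $q=2\beta/(S+1)<1/3$. By Lemma 1, the eigenvalue $1$ has multiplicity three, and all others lie in the open unit disc.

Removing $\alpha$ and the right rotation leaves a simple eigenvalue $1$. By (6), its coordinate is $w$. Let $u$ be the component in the complementary invariant subspace, measured in a norm in which the linearization contracts.

Write primes for the next sweep, and put $r=w^2+|b||w|+\gamma$. For some $\vartheta<1$,

$$
\begin{aligned}
\alpha'&=\alpha+w+O(|u|+r),\\
w'&=w-\tfrac95\gamma\sin2\alpha+O\big(|u|^2+(|w|+|b|+\gamma)(|u|+\gamma)+|w|^3+|b||w|\big),\\
|u'|&\le\vartheta|u|+O(r).
\end{aligned}\tag{15}
$$

This is Taylor's formula combined with four facts.

1. At $\gamma=0$ the sweep commutes with rotations of the $(e_2,e_3)$ plane, and fixes $w=u=0$ for every $b$.
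2. At $b=\gamma=0$, recursion (4) has the solution $g_t=wt$, $f_t=g_t-w/3$, for which $p_t=5w/3$. This gives the coefficient of $w$ in $\alpha'$.
3. At $\gamma=0$ and $u=0$, the symmetry $e_3\mapsto-e_3$ makes $w'$ odd in $w$. So there is no $w^2$ term.
4. At $w=u=0$, the first-order effect of $\gamma$ is an input $-\gamma\sin\alpha\cos\alpha$ in each half-step. By (6), this changes $p_t$ by $-3\gamma\sin2\alpha$.

*Proof of (a).* Choose $K_0$ large and then $\eta_0$ small. Write $o(1)$ for quantities that tend to zero with $\eta_0$. While (8) holds, the last line of (15) keeps $u$, and hence $w$, of size $o(1)$.

Suppose (8) first fails at a state $(\hat w,\hat u)$, which is still $o(1)$. Consider the next $\lceil8\pi/|\hat w|\rceil$ sweeps. As long as $|w-\hat w|\le|\hat w|/2$, we have $r=O(\hat w^2)$. After $j$ sweeps we thus have $|u|\le\vartheta^j|\hat u|+O(\hat w^2)$. By (15), the total change in $w$ is

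$$O\big(\gamma/|\hat w|+|\hat u|^2+|\hat w||\hat u|+\hat w^2+|b|\big)<|\hat w|/2.$$

So the bound on $w$ persists, and $\alpha$ moves by at least $4\pi-o(1)$. The orbit escapes. In every case, $w$ and $u$ remain $o(1)$ until escape.

*Proof of (b).* We first show that $\sup_t|\alpha_t|$ cannot be attained and equal to $3\pi/4$. Consider the region $|u|\le K_3r$, for a large constant $K_3$. Outside it, $|u|$ decays geometrically and $|\alpha'-\alpha|\lesssim\sqrt{|u|}$. Hence $\alpha$ moves only by $o(1)$ before the orbit enters the region. Inside it,

$$\alpha'-\alpha=w+o(|w|)+O(\gamma),\qquad w'-w=-\tfrac95\gamma\sin2\alpha+o(|w|+\gamma).\tag{16}$$

This gives $r\le(1+o(1))r'$, while $|u'|\le(\vartheta K_3+O(1))r$. So the region is invariant.

Suppose the maximum is attained at $\alpha_t=3\pi/4$; the negative case is symmetric. From $\alpha_{t-1}\le\alpha_t$, $\alpha_{t+1}\le\alpha_t$ and (16), we get $w_t=O(\gamma)$. Since $\sin2\alpha_t=-1$, for each fixed $j$ we have

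$$\alpha_{t+j}-\alpha_t\ge\gamma\big(\tfrac9{10}j(j-1)-O(j)-o(1)\big).$$

This is positive for a large constant $j$, a contradiction.

Now assume that $\theta_t\to0$ uniformly on the path. Then there is a time $t_*$ after which, until escape, $\alpha_t$ lies within $1/10$ of $\pi\mathbb Z$. Steps have size $o(1)$, so after $t_*$ an orbit cannot pass from one multiple of $\pi$ to another.

Let $\mathcal I$ be the set of path parameters with $\sup_t|\alpha_t|<3\pi/4$. It contains the initial endpoint. It is open, by continuity up to time $t_*$. A limit of points of $\mathcal I$ has $|\alpha_t|\le3\pi/4$ for all $t$, and $|\alpha_t|\le1/10$ after $t_*$. By the preceding argument, it belongs to $\mathcal I$. Thus $\mathcal I$ is the whole path, which contradicts the escape. ∎

**Lemma 4** *Let $0\le\beta\le1/3$, and let $Z_+A=CZ-\beta Z_-+\xi$ be a half-step of (2). If $\beta=0$, take $Z_-=Z$. Suppose $\|P^{-1}\|_2\le\varrho$ and*

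$$\|F-F_-\|_F+\omega(Z,Z_-)+\|F-DF\Sigma^{-1}\|_F+\varrho^2\|\xi\|_F\le\bar v\le c/\varrho.$$

*Then $P_+$ is invertible, $\|M-\beta I\|_2\le\varrho\bar v$, $\|F_+-F\|_F\lesssim\bar v$, and*

$$\omega(Z_+,Z)\le\frac\beta{1-\beta}\,\omega(Z,Z_-)+O(\bar v^2+\|\xi\|_F).$$

*Moreover, let $\beta\le1/(3+\delta)$ with $0\le\delta\le1$, and put*

$$\Omega_t=\omega(\Psi_t,\Phi_{t-1})+(1+\delta/6)\,\omega(\Psi_t,\Phi_t).$$

*If the hypothesis holds for $Z=\Psi_t$, for both $Z_-=\Phi_{t-1}$ and $Z_-=\Phi_t$, and for both errors of sweep $t$, then*

$$\Omega_{t+1}\le(1-\delta/8)\,\Omega_t+O(\bar v^2+\|\xi_{2t+2}\|_F+\|\xi_{2t+3}\|_F).\tag{17}$$

**Proof** The bound on $M$ follows from (7). The top block of $Z_+A$ is $(\Sigma-M')P$, where $M'=M-[I,0]\xi P^{-1}$ has norm at most $1/2$. So $P_+$ is invertible, and (3) becomes

$$(F_+-F)(\Sigma-M')=DF-F\Sigma+(F-F_-)M+[-F,I]\xi P^{-1}.$$

Multiplying on the right by $\Sigma^{-1}(I-M'\Sigma^{-1})^{-1}$ bounds $F_+-F$.

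Put $Q=Z^\top Z_+$ and $H=Z^\top CZ-\beta I$. Then $QA=H+B$, where $\|B\|_F\le\beta\,\omega(Z,Z_-)+\|\xi\|_F$. By (7), $\|Q^\top Q-I\|_F\lesssim\bar v^2$.

Since $C\succeq\mathrm{diag}(I,D)$ and $\|(I-D)F\|_F\le\bar v$, we have $Z^\top CZ\succeq(1-\bar v)I$. Hence all eigenvalues of $H$ and $A$ are at least $1-\beta-2\bar v$. Symmetry gives $A=(H+B^\top)Q^{-\top}$, and therefore

$$(Q-I)A+H(Q-I)=B-B^\top Q^{-\top}+H(Q-Q^{-\top}).$$

In eigenbases of $H$ and $A$, the left side multiplies each entry of $Q-I$ by $\lambda_i(H)+\lambda_j(A)$. It follows that

$$\|Q-I\|_F\le\frac{(1+O(\bar v^2))\|B\|_F}{1-\beta-2\bar v}+\|Q-Q^{-\top}\|_F,$$

which is the stated bound.

These conclusions imply the hypothesis for the second half-step of a sweep, with $\bar v$ and $\varrho$ enlarged by constant factors. Put $s=\beta/(1-\beta)\le1/(2+\delta)$ and $h=\omega(\Psi_t,\Phi_{t-1})$. Up to the error in (17), we have $\omega(\Phi_{t+1},\Psi_t)\le sh$ and $\omega(\Psi_{t+1},\Phi_{t+1})\le s^2h$. Up to the same error, (7) gives

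$$\Omega_{t+1}\le(s+2s^2+\delta s^2/6)h+\omega(\Psi_t,\Phi_t)\le(1-\delta/8)\,\Omega_t.\qquad∎$$

**Lemma 5** *There is $\delta_0\in(0,1)$ such that, for $0\le\mu<1$ and $\mu/(3+\delta_0)\le q\le1/3$, recursion (4) has a quadratic form $E$ satisfying*

$$E(x)\asymp|v|^2+\Delta g^2,\qquad|\partial_qE|\lesssim E,\qquad E(\Lambda x)\le E(x)-c(1-3q)(|v|^2+\Delta^2g^2).$$

**Proof** For $\Delta\ge\delta_0$, take $E(x)=\sum_{j\ge0}|\Lambda^jx|^2$. The claims follow from Lemma 1(a) and compactness.

For $\Delta<\delta_0$, the pair $(\mu,q)$ is close to $(1,1/3)$. Let $-\nu$ be the simple root of $\chi$ near $-1/4$, and factor

$$\chi(\lambda)=a^2(\lambda+\nu)\big(\lambda^2-(2-\varphi-\psi)\lambda+1-\varphi\big).$$

The coefficients are smooth in $(\mu,q)$, and $\varphi,\psi$ are small. Setting $\lambda=1$ gives $\psi\asymp\Delta$ and $|\partial_q\psi|\lesssim\Delta$. Setting $\lambda=0$ gives $1-\varphi=q^2/(a^2\nu)$.

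The equation $(a+q/\nu^2)(q-a\nu)=\mu^2$ shows that $\nu$, and hence $\varphi$, decreases with $\mu$. At $\mu=1$ we have $a^2(1+\nu)\varphi=\chi'(1)=1-3q$. Thus $\varphi\ge1-3q$ throughout.

Define linear functions of the state $x_t$, with later values computed by (4):

$$z=\frac{g_{t+1}+\nu g_t}{1+\nu},\qquad y=z'-z,\qquad s=g_{t+2}-(2-\varphi-\psi)g_{t+1}+(1-\varphi)g_t.$$

They satisfy $z'=z+y$, $\ y'=(1-\varphi)y-\psi z'$ and $s'=-\nu s$. They form coordinates, because $g_t,g_{t+1},g_{t+2}$ determine $x_t$ through (4).

When $\Delta=0$, a constant state has $z=g$ and $y=s=0$. By smoothness,

$$z=g+O(|v|+\Delta|g|),\qquad(y,s)=\Gamma v+O(\Delta|g|),$$

with $\Gamma$ uniformly invertible. The $q$-derivatives of $z,y,s$ are $O(|v|+\Delta|g|)$. Hence

$$E=y^2+\psi z^2+\psi(1+\varphi)zy+s^2$$

has the first two properties. Direct substitution gives

$$E'-E=-\varphi\big[(2-\varphi-\psi)y^2-(1-\varphi)y\,\psi z'+(\psi z')^2\big]-(1-\nu^2)s^2.$$

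The right side is at most $-\frac\varphi2\big(y^2+(\psi z')^2+s^2\big)$. This sum of squares is comparable to $|v|^2+\Delta^2g^2$, which proves the last property. ∎

## 7 Discussion

The $1/\gamma$ in the guarantee of [1] is a worst-case property of FALS with constant momentum, so a sharper analysis cannot remove it. Changing only the momentum schedule does remove it.

The lower bounds concern the worst start in a ball, and they do not describe a typical random start. Theorem 4 assumes $\theta_0\le\pi/4$, as [1] does, and it carries an additive $k^2$. The linear momentum method of [8] has neither restriction, but its accelerated guarantee needs a momentum tuned to within the gap. Whether FALS can avoid both restrictions remains open.

## References

[1] Z. Xu and P. Li. Towards practical alternating least-squares for CCA. NeurIPS, 2019, with supplement.

[2] Z. Xu and P. Li. On the faster alternating least-squares for CCA. AISTATS, 2021.

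[3] R. Ge, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. ICML, 2016.

[4] W. Wang, J. Wang, D. Garber, and N. Srebro. Efficient globally convergent stochastic optimization for canonical correlation analysis. NIPS, 2016.

[5] Z. Allen-Zhu and Y. Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. ICML, 2017.

[6] P. Xu, B. He, C. De Sa, I. Mitliagkas, and C. Ré. Accelerated stochastic power iteration. AISTATS, 2018.

[7] V. V. Mai and M. Johansson. Noisy accelerated power method for eigenproblems with applications. arXiv:1903.08742, 2019.

[8] P. Aguié, M. Even, and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.

[9] C. Austin, S. Pollock, and Y. Zhu. Dynamically accelerating the power iteration with momentum. arXiv:2403.09618, 2024.

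[10] F. Alimisis, S. Vary, and B. Vandereycken. A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem. arXiv:2406.18433, 2024.

[11] B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.

[12] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. JMLR, 2016.
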